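# Stencil: Private Per-instance Personalized Federated Learning over the Reals with Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) should give every client an accurate model without exposing the data of the others. For a single global model these goals conflict: no differentially private algorithm learns even a threshold on the real line. We show that personalization removes this barrier at polynomial cost. Our algorithm, *Stencil*, broadcasts only the combinatorial shape of a labeled point set, and each client aligns this shape with its own unlabeled instances.

With pure client-level privacy and no public data, Stencil comes within $\alpha$ of the best linear global model and linear per-instance router on $\mathbb R^d$, for an arbitrary common instance distribution. It needs $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ clients, each with one held-out label and $\mathrm{poly}(d/\alpha)$ unlabeled instances. Polynomial bounds also hold for ReLU networks of any fixed depth. We then show that finite VC dimension does not suffice for such a result. For one class of VC dimension at most two, no private broadcast improves on the rates of local training, however many clients and unlabeled instances there are.

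## 1 Introduction

In cross-device FL, a server learns from many clients and publishes one model, which new clients adapt to their own data. *Flow*, due to Panchal et al. [1], makes this adaptation depend on the instance: a shared router sends each input to either the global or the local model. Among their open directions, the authors suggest that personalization may bring benefits for privacy, and they call for a comparison with differential privacy (DP) [2].

The question has a sharp form. Private learning of a global classifier requires finite Littlestone dimension [3], which rules out halfspaces and neural networks over the reals. Distribution-free private learners for halfspaces therefore restrict the inputs to a finite grid [4, 5], use public data [6, 7], or keep a trusted curator online to answer queries [8]. A personalizing client has another resource: its own instances, which it may use freely *after* the broadcast. The difficulty is that the server has never seen these instances and cannot refer to them.

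We show that the server can nevertheless describe a halfspace to such a client, using polynomially many bits and local instances. Two facts make this possible. First, the correlations between all pairs of halfspaces are approximately determined by the order type of a small sample, and there are few order types. Second, these correlations are *rigid*. A map on halfspaces that nearly preserves them, and that preserves the position and sign of the last nonzero weight, is nearly the identity. Errors in this argument add up over the $d$ coordinates and are never multiplied.

This paper makes three contributions.

- We give a pure DP protocol for linear global models and routers over the reals. The number of clients is optimal up to a logarithm when $\varepsilon\ge\alpha$, and the local sample size is polynomial (Theorem 4.1).
- We extend the polynomial bounds to ReLU networks of fixed depth (Theorem 4.2).
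- We construct a class of VC dimension at most two for which private federation cannot improve the local learning rates, even under approximate DP (Theorem 4.3).

All results concern sample complexity. Our algorithm is not computationally efficient.

## 2 Related Work

**Private Personalization.** A private broadcast followed by local adaptation is the billboard model [9]. Jain et al. [10] learn shared linear representations in this model under distributional assumptions. Aliakbarpour et al. [11] identify it with private metalearning and separate it from joint DP. We use their model in the distribution-free setting.

**Private Classification.** Finite Littlestone dimension characterizes private learnability [3, 12], and Moran and Yan [13] obtain a sample size nearly linear in it. Pure DP learnability is characterized by probabilistic representations [14] and by one-way communication [15]. Our decoders are a version of these objects in which the receiver has its own sample.

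The closest guarantee to ours is that of Alon, Bassily and Moran [7], following [6]. It says that about $d/\alpha$ *public* unlabeled examples make every class of VC dimension $d$ privately learnable. Theorem 4.1 nearly matches its private sample size with nothing made public. Theorem 4.3 shows that this cannot be done for all VC classes.

**Replicability.** Hopkins, Impagliazzo and Ye [16] study learners that return nearby hypotheses on independent samples, including a proper learner for thresholds. Each run there has its own labels, whereas our receiver needs none. Lemmas B.5 and B.8 use the links between privacy, max-information and correlated sampling developed in [17, 18].

**Geometry and Combinatorics.** The sign identity in our rigidity lemma is the one behind Chow's theorem [19], and the count of order types follows Goodman and Pollack [20]. The Ramsey step in our lower bound follows [3]. The hard class is inspired by the role of covering spaces as obstructions in agreement testing [21].

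## 3 Our Approach

Table 1 lists the main symbols, and Algorithm 1 gives the protocol.

**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $M$ | Number of training clients |
| $U$, $u$ | A client's unlabeled instances, and their number |
| $S$, $n$ | A client's labeled training set, and its size |
| $(x,y)$ | A client's held-out example |
| $T$, $L$, $d$ | Number of gates, number of layers, feature dimension |
| $m$ | Number of points in a stencil |

**Clients.** Each client has a record $(U,S,x,y)$. The records of the $M$ training clients and of one new client are i.i.d. We assume only that the $u+1$ instances in $(U,x)$ are i.i.d. from an unknown distribution $D$. In particular, different clients may label in unrelated ways.

**Broadcast Protocols.** The server maps the training records and public coins to a finite string. The new client predicts $y$ from this string, the coins and $(U,S,x)$. The protocol is $(\varepsilon,\delta)$-DP if, for every value of the coins, replacing one record changes the probability of any set of strings from $p$ to at most $e^\varepsilon p+\delta$. It is $\varepsilon$-DP if $\delta=0$.

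**Personalized Model.** The shared parameters are $\theta=(w_1,\dots,w_T)$ with $w_t\in\mathbb R^d$. They define $T$ gates, arranged in $L$ layers:
$$g_t(x)=\operatorname{sgn}\langle w_t,\Phi_t(x,\text{gates of earlier layers})\rangle\in\{-1,0,1\}.$$
Here the $\Phi_t$ are fixed measurable feature maps. Write $h_\theta(x)=(g_t(x))_{t\le T}$. An arbitrary fixed head $F$ makes the prediction, and
$$\operatorname{err}(\theta)=\Pr[F(h_\theta(x),x,S)\ne y].$$

In the *linear case*, $T=2$, $L=1$ and $\Phi_t(x)=x$. One gate is the router and the other is the global model. The head returns the global prediction when the router is positive, and otherwise the prediction of any local model trained on $S$. This is the hard version of the output-level routing analyzed in [1].

**Stencils.** For $w\neq0$, the *level* $\ell(w)$ is the largest $i$ with $w_i\ne0$, and the *type* is $(\ell(w),\operatorname{sgn}w_{\ell(w)})$. The zero vector has level $0$ and type $(0,0)$. For a tuple $V=(v_1,\dots,v_m)$ in $\mathbb R^d$, define
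$$p_V(w)=\big(\operatorname{type}(w),\ (\operatorname{sgn}\langle w,v_j\rangle)_{j\le m}\big),\qquad \mathcal P(V)=\{p_V(w):w\in\mathbb R^d\}.$$
We call $p_V(w)$ a *pattern*. The correlation $p\cdot q$ of two patterns is the inner product of their sign vectors divided by $m$.

A *stencil* is a pair $(\mathcal P,p)$, where $\mathcal P=\mathcal P(Z)$ for some $m$-tuple $Z$ and $p\in\mathcal P$. The set of all stencils is finite and does not depend on any data.

**Alignment.** To align $(\mathcal P,p)$ with a tuple $V$, choose a type-preserving map $\pi:\mathcal P\to\mathcal P(V)$ that minimizes the *distortion*
$$\max_{q,q'\in\mathcal P}\,|\pi(q)\cdot\pi(q')-q\cdot q'|,$$
and label $V$ with the signs of $\pi(p)$. Type-preserving maps exist because every type occurs in $\mathcal P(V)$. Ties are broken by a fixed rule that depends only on the two pattern sets. For thresholds, alignment amounts to the familiar step of matching a quantile.

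**Decoders.** A *decoder* $\varphi$ is a possibly randomized map from $(U,x)$ to a guess for $h_\theta(x)$. Every $T$-tuple of stencils gives a decoder with $u=m-1$. It inserts $x$ into $U$ at a uniformly random position. It then aligns the stencils layer by layer, computing features from the gates already decoded, and returns the gate values at the position of $x$.

Stencil runs either on the full list of these decoders or on a much shorter list, obtained by hashing in Lemma B.5.

> **Algorithm 1: Stencil**
> 1. Fix decoders $\psi_1,\dots,\psi_N$ using only the public coins.
> 2. Each training client $c$ computes $\ell_{c,j}=\mathbf 1[F(\psi_j(U_c,x_c),x_c,S_c)\ne y_c]$ for every $j$.
> 3. The server draws $J$ with $\Pr[J=j]\propto\exp(-\frac\varepsilon2\sum_c\ell_{c,j})$ and broadcasts it.
> 4. A new client predicts $F(\psi_J(U,x),x,S)$.

## 4 Theoretical Analysis

Throughout, $\alpha\in(0,1/2)$, $\varepsilon>0$, and $C$ denotes a universal constant. Proofs are in Appendix B.

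**Theorem 4.1 (Linear Global Models and Routers).** *In the linear case, Stencil is $\varepsilon$-DP, and its expected error on a new client is at most $\inf_\theta\operatorname{err}(\theta)+\alpha$ whenever*
$$M\ge C\Lambda\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\right).\tag{1}$$
*This holds with either choice of list:*

*(a) the full list, with $u=O(d^3/\alpha^2)$ and $\Lambda=d^5\alpha^{-2}\log(d/\alpha)$;*

*(b) the short list, with $u=\mathrm{poly}(d/\alpha)$ and $\Lambda=d\log(d/\alpha)$.*

*The guarantee persists if each client $c$ sees its instances only after multiplication by an unknown lower triangular matrix $A_c$ with positive diagonal. In that case the head receives $A_cx$, while the benchmark gates still receive $x$.*

**Discussion.** The bounds involve no norm, margin, density or bit precision. When $S$ is empty and the head returns the global prediction, the problem is agnostic learning of halfspaces from $M$ labels. This needs $M=\Omega(d/\alpha^2)$ even without privacy and with $D$ known. Part (b) is therefore optimal up to a logarithm for $\varepsilon\ge\alpha$.

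Local data are essential here: if the new client had none, no finite $M$ would suffice for $d\ge2$ [3].

If the first coordinate is the constant $1$, the last statement of the theorem allows every client its own positive scale and its own offset for every feature.

**Theorem 4.2 (Networks of Fixed Depth).** *For any gates and head as in Section 3, Stencil is $\varepsilon$-DP and has expected error at most $\inf_\theta\operatorname{err}(\theta)+\alpha$ under (1), with*
$$u=(dT/\alpha)^{O(L)},\qquad \Lambda=dTL\log(dT/\alpha).$$
*In particular, suppose the router and the global classifier are ReLU networks of fixed depth with arbitrary real weights. Then $u$ and $M$ are polynomial in the network size, $1/\alpha$ and $1/\varepsilon$.*

**Discussion.** The client recovers the network's activation pattern and decision on most instances, although the weights are never transmitted.

Since public data work for every VC class [7], one might expect local data to do so as well. The next theorem shows that they do not.

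**Theorem 4.3 (A Class for Which Private Federation Does Not Help).** *There is a binary class $\mathcal H$ of VC dimension at most $2$ on a countable domain with the following property. Take any broadcast protocol in which the training clients hold $k$ examples in total, labeled or not, and the new client holds $n\ge1$ labeled and any fixed number of unlabeled examples. Suppose the protocol is $(\varepsilon,\delta)$-DP with $\varepsilon<\infty$ and $\delta\le1/(16k)$. Then, with all clients sampling from one distribution:*

*(a) its expected error is at least $1/(30(n+1))$ on some distribution realizable by $\mathcal H$;*

*(b) its expected excess error over $\mathcal H$ is at least $1/(300\sqrt n)$ on some distribution.*

**Discussion.** A client that ignores the server already achieves $O(1/n)$ in (a) and $O(1/\sqrt n)$ in (b). Without privacy, both errors tend to zero as the number of training labels grows.

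The proof encodes signs along paths in an expander. A client's instances determine its labels up to one global flip, and no private message can reliably tell it which flip is right.

## 5 Conclusion

Personalization changes which models can be learned privately. Halfspaces and fixed-depth ReLU networks over the reals admit no private global learner. They become learnable with pure privacy and polynomially many samples once clients interpret the broadcast through their own instances. This gain relies on geometric rigidity, and finite VC dimension alone does not provide it.

## Appendix A: Limitations, Future Work, and Broader Impact

Alignment and selection use exhaustive search. The polynomial in Theorem 4.1(b) is large: the proof gives $u=\tilde O(d^{18}/\alpha^{12})$. We do not know whether the exponential dependence on depth is necessary. Our benchmark routes at the output, so it does not cover Flow's layer-wise mixing with a fine-tuned copy of the global weights.

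Some relation between the clients' instance distributions is unavoidable. If each client's distribution is a point mass and $S$ is empty, then $U$ only repeats $x$, and the impossibility result of [3] applies.

The privacy guarantee protects training clients against anyone who sees the broadcast. It assumes that step 3 of Algorithm 1 is run by a trusted server or a secure computation.

## Appendix B: Proofs

### B.1 Basics

Write $s_w(z)=\operatorname{sgn}\langle w,z\rangle$ and $G_\mu(w,v)=\mathbb E_{z\sim\mu}\,s_w(z)s_v(z)$. We identify a tuple with its empirical measure, so that $G_V(w,v)=p_V(w)\cdot p_V(v)$. The error of a decoder is
$$e_D(\varphi,h)=\Pr_{(U,x)\sim D^{u+1}}[\varphi(U,x)\ne h(x)].$$

We use the following known facts.

- **(F1)** If $V\sim\mu^m$, then $\mathbb E\|G_V-G_\mu\|_\infty\le C\sqrt{d/m}$. This follows from the VC uniform convergence bound [22, Theorem 8.3.23]. Indeed, $s_ws_v$ is a signed sum of four indicators of intersections of two halfspaces, and such intersections have VC dimension $O(d)$.
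- **(F2)** For vectors $a_1,\dots,a_r$ spanning $\mathbb R^d$, the signs of the $d\times d$ minors determine the set $\{(\operatorname{sgn}\langle w,a_i\rangle)_{i\le r}:w\in\mathbb R^d\}$. That is, the chirotope determines the covectors [23, Chapter 3].
- **(F3)** Any $s\ge r$ real polynomials of degree at most $\Delta$ in $r$ variables take at most $(8e\Delta s/r)^r$ sign vectors in $\{-1,0,1\}^s$. This is Warren's bound in the form given in [24].
- **(F4)** Finite $\Delta$-regular graphs of arbitrarily large girth exist for every $\Delta\ge2$ [25]. Each has a signing of its edges whose signed adjacency matrix has operator norm $O(\sqrt{\Delta\log^3\Delta})$ [26].
- **(F5)** The matrix with entries $1/(j-i)$ for $i\neq j$ and zero diagonal has operator norm at most $\pi$ [27].
- **(F6)** If $I\in[K]$ has $\Pr[I=i]\propto e^{-\lambda a_i}$, then $\mathbb E a_I\le\min_i a_i+(\log K)/\lambda$.

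### B.2 Accuracy Proof: One Gate

**Lemma B.1 (Rigidity of halfspaces).** *Let $\mu$ be a probability measure on $\mathbb R^d$. Let $f:\mathbb R^d\to\mathbb R^d$ preserve types and satisfy*
$$|G_\mu(f(w),f(v))-G_\mu(w,v)|\le\eta\quad\text{for all }w,v.$$
*Then $\|s_{f(w)}-s_w\|_{L^1(\mu)}\le\ell(w)\,\eta$ for every $w$.*

*Proof.* We use induction on $k=\ell(w)$. If $k=0$, then $w=f(w)=0$.

For $k\ge1$, put
$$v=\frac{w}{|w_k|}-\frac{f(w)}{|f(w)_k|}.$$
Since $w$ and $f(w)$ have the same type, $\ell(v)<k$. All real numbers $a,b$ satisfy
$$|\operatorname{sgn}a-\operatorname{sgn}b|=(\operatorname{sgn}a-\operatorname{sgn}b)\operatorname{sgn}(a-b).$$
Hence $|s_w-s_{f(w)}|=(s_w-s_{f(w)})s_v$ pointwise. Therefore
$$\begin{aligned}
\|s_w-s_{f(w)}\|_1&=G_\mu(w,v)-G_\mu(f(w),v)\\
&\le\eta+G_\mu(f(w),f(v))-G_\mu(f(w),v)\\
&\le\eta+\|s_{f(v)}-s_v\|_1\le k\eta.\qquad\square
\end{aligned}$$

**Lemma B.2 (Accuracy of alignment).** *Let $Z,V$ be $m$-tuples and let $\xi=\|G_Z-G_V\|_\infty$. For every $w$, aligning $(\mathcal P(Z),p_Z(w))$ with $V$ gives labels that differ from $s_w$ on at most a $2d\xi$ fraction of $V$.*

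*Proof.* For each $q\in\mathcal P(Z)$ pick $w_q$ with $p_Z(w_q)=q$. The map $q\mapsto p_V(w_q)$ preserves types and has distortion at most $\xi$. So the minimizer $\pi$ also has distortion at most $\xi$.

For each $v$ choose $f(v)$ with $p_V(f(v))=\pi(p_Z(v))$. Then $f$ preserves types, and
$$|G_V(f(v),f(v'))-G_V(v,v')|\le|G_V(f(v),f(v'))-G_Z(v,v')|+\xi\le2\xi.$$
Apply Lemma B.1 with $\mu=V$, and note that distinct signs differ by at least $1$. $\square$

**Lemma B.3 (Number of stencils).** *There are at most $\exp(Cd^2m\log(m+d))$ stencils.*

*Proof.* Append the standard basis to $Z$. The signs of $w$ on the resulting $m+d$ vectors determine $p_Z(w)$, including its type. By (F2), $\mathcal P(Z)$ is determined by the signs of at most $(m+d)^d$ minors.

These minors are polynomials of degree at most $d$ in the $md$ coordinates of $Z$. Repeat some of them so that there are exactly $(m+d)^d\ge md$. By (F3), there are at most $(8ed(m+d)^d)^{md}$ pattern sets. Each contains at most $(2d+1)3^m$ patterns. $\square$

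### B.3 Accuracy Proof: The Full Protocol

**Lemma B.4 (The full list).** *For $\beta\in(0,1/2)$, let $m=\lceil Cd(5dT)^{2L}/\beta^2\rceil$. Let $\varphi_1,\dots,\varphi_K$ be the decoders given by all $T$-tuples of stencils. Then $\log K=O(Td^2m\log m)$, and $\min_i e_D(\varphi_i,h_\theta)\le\beta$ for all $D$ and $\theta$.*

*Proof.* The bound on $K$ follows from Lemma B.3.

Fix $D$ and $\theta$. Let $z_t(x)$ be the true feature vector of gate $t$, and let $\mu_t$ be its law under $D$. By (F1), some $m$-tuple $Z_t$ has $\|G_{Z_t}-G_{\mu_t}\|_\infty=O(\sqrt{d/m})$. We use the stencils $(\mathcal P(Z_t),p_{Z_t}(w_t))$.

Let $V\sim D^m$ be the client's tuple, and put $\xi_t=\|G_{Z_t}-G_{z_t(V)}\|_\infty$. By (F1) again, $\mathbb E\xi_t\le\bar\xi$ for some $\bar\xi=O(\sqrt{d/m})$.

Let $\rho_l$ be the fraction of $V$ on which some gate in layers $1,\dots,l$ is decoded wrongly, with $\rho_0=0$. The features computed in layer $l$ are correct outside a $\rho_{l-1}$ fraction of $V$. So their correlation function is within $2\rho_{l-1}$ of $G_{z_t(V)}$. Lemma B.2 gives
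$$\rho_l\le\rho_{l-1}+\sum_{t\text{ in layer }l}2d(\xi_t+2\rho_{l-1}).$$
Thus $\mathbb E\rho_l\le5dT\,\mathbb E\rho_{l-1}+2dT\bar\xi$, and so $\mathbb E\rho_L\le(5dT)^L\bar\xi\le\beta$.

The position of $x$ is uniform and independent of $V$. Hence the decoder's error equals $\mathbb E\rho_L$. $\square$

The next lemma shortens the list without making the local sample exponentially large.

**Lemma B.5 (The short list).** *In the setting of Lemma B.4, put*
$$\lambda=\frac{\log K}{\beta},\qquad R=\left\lceil\frac{2\lambda^2}{\beta^2}\log\frac{2K}\beta\right\rceil,\qquad N=\left\lceil\frac{(R+1)^{2dT}}\beta\right\rceil.$$
*Public coins can be used to define decoders $\psi_1,\dots,\psi_N$, each using at most $(R+1)m$ unlabeled instances, such that $\mathbb E\min_j e_D(\psi_j,h_\theta)\le5\beta$ for all $D$ and $\theta$.*

*Proof.* The public coins are independent standard Gumbel variables $\gamma_1,\dots,\gamma_K$ and an independent uniformly random function $\chi:[K]\to[N]$.

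From its unlabeled data the client forms $R$ independent pairs $(U_r,x_r)$. For every $i$ and every parameter $\theta'$, it computes
$$\hat e_i(\theta')=\frac1R\sum_{r\le R}\mathbf 1[\varphi_i(U_r,x_r)\ne h_{\theta'}(x_r)].$$
Breaking ties by index, it forms the list
$$\mathcal L=\Big\{\arg\max_i\big(\gamma_i-\lambda\hat e_i(\theta')\big):\theta'\in(\mathbb R^d)^T\Big\}.$$
The decoder $\psi_j$ takes the first $i\in\mathcal L$ with $\chi(i)=j$, or $i=1$ if there is none. It then runs $\varphi_i$ on fresh instances and the query.

Once the earlier gates are fixed on $x_1,\dots,x_R$, a gate has at most $(R+1)^{2d}$ sign vectors there. This follows from Sauer's lemma, applied to its positive and negative sets. Hence $|\mathcal L|\le(R+1)^{2dT}$.

Fix $D$ and $\theta$. Let $e_i=e_D(\varphi_i,h_\theta)$, $a_i=\exp(-\lambda e_i)$ and $i^*=\arg\max_i(\gamma_i-\lambda e_i)$. By the Gumbel-max identity, $\Pr[i^*=i]\propto a_i$. So (F6) gives $\mathbb E e_{i^*}\le2\beta$. Each of the following three events has probability at least $1-\beta$.

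1. *The index $i^*$ wins by a margin larger than $\beta$.* By the same identity, this has probability
$$\sum_i\frac{e^{-\beta}a_i}{e^{-\beta}a_i+\sum_{i'\ne i}a_{i'}}\ge e^{-\beta}.$$
2. *For all $i$, $|\hat e_i(\theta)-e_i|\le\beta/(2\lambda)$.* This follows from Hoeffding's inequality and a union bound.
3. *No $i\in\mathcal L\setminus\{i^*\}$ has $\chi(i)=\chi(i^*)$.* This holds because $\chi$ is independent of $(\mathcal L,i^*)$ and $|\mathcal L|\le\beta N$.

Events 1 and 2 imply $i^*\in\mathcal L$. Together with event 3, they imply that $\psi_{\chi(i^*)}$ runs $\varphi_{i^*}$. The index $\chi(i^*)$ does not depend on the client's sample. Therefore $\mathbb E\,e_D(\psi_{\chi(i^*)},h_\theta)\le2\beta+3\beta$. $\square$

**Lemma B.6 (Private selection).** *For fixed decoders, Algorithm 1 is $\varepsilon$-DP. For every $\theta$, its expected error is at most*
$$\operatorname{err}(\theta)+\min_j e_D(\psi_j,h_\theta)+\sqrt{\frac{\log N}{2M}}+\frac{2\log N}{\varepsilon M}.$$

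*Proof.* Condition on the decoders' internal coins. Replacing one record changes each $\sum_c\ell_{c,j}$ by at most $1$. So step 3 is the $\varepsilon$-DP exponential mechanism [28].

Let $\hat r_j=M^{-1}\sum_c\ell_{c,j}$ and $r_j=\mathbb E\hat r_j$. By (F6),
$$\mathbb E\hat r_J\le\min_j r_j+\frac{2\log N}{\varepsilon M}.$$
Hoeffding's maximal inequality gives $\mathbb E\max_j(r_j-\hat r_j)\le\sqrt{(\log N)/(2M)}$.

Finally, decoder $j$ leads to the same prediction as $\theta$ whenever $\psi_j(U,x)=h_\theta(x)$. Hence $r_j\le\operatorname{err}(\theta)+e_D(\psi_j,h_\theta)$. $\square$

**Proof of Theorem 4.1.** Take $\beta=\alpha/10$, $T=2$ and $L=1$. Lemma B.4 gives $m=O(d^3/\alpha^2)$ and $\log K=O(d^5\alpha^{-2}\log(d/\alpha))$. Lemma B.6 applied to the full list proves (a).

For the short list, $R=O(\alpha^{-4}\log^3(K/\alpha))$ is polynomial in $d/\alpha$. Hence so is $u$, and $\log N=O(d\log(d/\alpha))$. Lemmas B.5 and B.6 prove (b).

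If $A$ is lower triangular with positive diagonal, then $w\mapsto A^\top w$ is a type-preserving bijection. So $\mathcal P(AV)=\mathcal P(V)$ for every tuple $V$. In the linear case, the decoders and the list $\mathcal L$ depend on the instances only through pattern sets. Their outputs are therefore unchanged by $A_c$, and the same proof applies. $\square$

**Proof of Theorem 4.2.** With $\beta=\alpha/10$, the quantities $m$, $\log K$ and $R$ are all $(dT/\alpha)^{O(L)}$. Hence $\log N=O(dTL\log(dT/\alpha))$. Apply Lemmas B.5 and B.6.

Now consider a ReLU network on $\mathbb R^p$ with $L$ layers of width at most $k$. Its gates are the signs of the hidden pre-activations and of the pairwise differences of the output logits. Define
$$\Phi^{(1)}=(1,x),\qquad \Phi^{(l+1)}=\Phi^{(l)}\otimes\big(1,(\mathbf 1[g_t>0])_{t\text{ in layer }l}\big).$$
Since $\operatorname{ReLU}(a)=a\,\mathbf 1[a>0]$, induction shows that every pre-activation in layer $l$ is linear in $\Phi^{(l)}$. After padding features with zeros, the router and the classifier together fit Section 3 with $d\le(p+1)(k+1)^{L-1}$ and $T\le2(kL+k^2)$. $\square$

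### B.4 Impossibility Proof

The symbols $m$, $N$ and $R$ are reused with new meanings in this section.

**The class.** For each $N\ge2$, use (F4) to choose an $N^2$-regular graph $\Gamma_N$ of girth greater than $2N$, with edge signs $\sigma$. Choose the signs so that the signed adjacency matrix, divided by $N^2$, has norm $\lambda_N\to0$. The domain $\mathcal X$ is the disjoint union of the vertex sets and one extra point $\bot$.

A *signed path* is a non-backtracking walk $v_1,\dots,v_N$ in $\Gamma_N$ with signs $s_t\in\{\pm1\}$ satisfying $s_{t+1}=s_t\,\sigma(v_tv_{t+1})$. Its vertices are distinct by the girth bound. It defines the hypothesis that equals $s_t$ at $v_t$ and $-1$ off the path. Let $\mathcal H$ consist of all these hypotheses.

**Lemma B.7 (VC dimension).** *$\mathcal H$ shatters no three points.*

*Proof.* Suppose $x,y,z$ are shattered. Some signed path is positive on all three, and we may assume that $y$ lies between $x$ and $z$ on it.

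Take any signed path that is positive on $x$ and $z$. By the girth bound, it joins them by the same edges. Signs propagate along these edges from $x$, so this path is also positive on $y$. This contradicts shattering. $\square$

We first study *basic protocols*. Here the server receives $k$ i.i.d. examples $(x,h(x))$ with $x\sim D$ and $h\in\mathcal H$. It is $(\varepsilon,\delta)$-DP with respect to one example, with $\delta\le1/(16k)$. The new client has only unlabeled instances.

**Lemma B.8 (From privacy to a random decoder).** *Suppose a basic protocol has expected error at most $1/10$ for all $D$ and $h\in\mathcal H$. Then there are $p>0$ and a distribution $Q$ on decoders of a common sample size such that*
$$Q\{\varphi:e_D(\varphi,h)\le2/5\}\ge p\quad\text{for all }D\text{ and }h\in\mathcal H.$$

*Proof.* Let $\omega$ denote the public coins. Given $\omega$, let $A_Z$ be the law of the broadcast $b$ on training sample $Z$, and let $\varphi_b$ be the resulting decoder. Fix $D$ and $h$.

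*Step 1: domination.* Fix $\omega$, and let $\bar A_j$ be the law of $b$ given the first $j$ examples. Averaging the privacy inequality gives $\bar A_j(B)\le e^\varepsilon\bar A_{j-1}(B)+\delta$ for every set $B$. Taking
$$B_j=\{b:\bar A_j(b)>2e^\varepsilon\bar A_{j-1}(b)\}$$
yields $\bar A_j(B_j)\le2\delta$. By a union bound, with probability at least $1-2k\delta\ge7/8$,
$$A_Z(b)\le C_0\bar A_0(b),\qquad\text{where }C_0=(2e^\varepsilon)^k.$$

*Step 2: a frequent good string.* Draw independent $E_b\sim\mathrm{Exp}(1)$ for all strings $b$, and set $b(Z)=\arg\min_b E_b/A_Z(b)$. Then $b(Z)$ has law $A_Z$, and the minimum has law $\mathrm{Exp}(1)$. By Step 1, except with probability $1/8+e^{-3}\le3/16$,
$$b(Z)\in\mathcal B:=\{b:E_b\le3C_0\bar A_0(b)\}.$$
The set $\mathcal B$ does not depend on $Z$, and $\mathbb E|\mathcal B|\le3C_0$.

Call $b$ *frequent* if $\Pr_Z[b(Z)=b\mid\omega,E]\ge q:=1/(48C_0)$. The probability that $b(Z)$ lies in $\mathcal B$ without being frequent is at most $q\,\mathbb E|\mathcal B|\le1/16$. By Markov's inequality, $e_D(\varphi_{b(Z)},h)>1/5$ has probability at most $1/2$.

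So with probability at least $1/4$ over $(\omega,E)$, there is a frequent string $b^*$ with $e_D(\varphi_{b^*},h)\le1/5$.

*Step 3: guessing it.* Choose $R$ with $(1-q)^R\le1/20$. Mark each string independently with probability $\kappa=1/(20R2^k)$.

Given $\omega$, $E$ and the marks, define a decoder as follows. It takes $R$ blocks of $k$ unlabeled instances, labels each block in all $2^k$ ways, and lists the resulting strings $b(Z)$. It runs $\varphi_b$ on fresh instances for the first marked $b$ in the list, and outputs $+1$ if there is none. Let $Q$ be the law of this decoder. It does not depend on $D$ or $h$.

Condition on a pair $(\omega,E)$ for which $b^*$ exists, and on $b^*$ being marked. The list misses $b^*$ with probability at most $1/20$. It contains another marked string with probability at most $\kappa R2^k=1/20$. So the conditional expected error is at most $3/10$. By Markov's inequality, the error is at most $2/5$ with conditional probability at least $1/4$. Take $p=\kappa/16$. $\square$

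**Lemma B.9 (No random decoder exists).** *No $p$ and $Q$ satisfy the conclusion of Lemma B.8.*

*Proof.* Suppose they do. Let $m-1$ be the decoders' sample size. Averaging over internal coins, view each decoder as a map $\varphi:\mathcal X^m\to[-1,1]$ whose last argument is the query.

Let $v_1,\dots,v_N$ be a simple random walk on $\Gamma_N$ from a uniform vertex. Set $s_1=1$ and $s_{t+1}=s_t\sigma(v_tv_{t+1})$, and draw $\varphi\sim Q$ independently. For $I=(i_1,\dots,i_m)$ and $J$ in $[N]^m$, put
$$W_I=\varphi(v_{i_1},\dots,v_{i_m})\,s_{i_m},\qquad c(I,J)=\mathbb E\,W_IW_J.$$

*Step 1: separated tuples.* Suppose $a:=\max I<\min J$, and condition on $\varphi$. The variable $W_Is_a$ is a function of $v_1,\dots,v_a$. The variable $W_Js_{a+1}$ is a function of $v_{a+1},\dots,v_N$, because $s_{j}s_{a+1}$ is a product of edge signs along that part of the walk when $j>a$.

Let $f$ and $g$ be the conditional means of these two variables given $v_a$ and $v_{a+1}$ respectively. Both are bounded by $1$. By the Markov property,
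$$\mathbb E[W_IW_J\mid\varphi]=\mathbb E\big[f(v_a)\,\sigma(v_av_{a+1})\,g(v_{a+1})\big].$$
Since $v_a$ is uniform, $|c(I,J)|\le\lambda_N$.

*Step 2: homogenization.* Fix $\eta>0$. Choose $R\ge3$ with $\pi/(\log R-1)\le\eta$, and an integer $r\ge\max\{2m+2R,\ 2m^2/\eta\}$.

Color each $2m$-subset of $[N]$ by the values of $c(I,J)$, rounded to multiples of $\eta$, over its $(2m)!$ arrangements into a pair $(I,J)$. The number of colors does not depend on $N$. For large $N$ we have $\lambda_N\le\eta$, and Ramsey's theorem gives a monochromatic set $B\subseteq[N]$ of size $r$.

So whenever $(I,J)$ has $2m$ distinct entries in $B$, the value $c(I,J)$ is within $\eta$ of a number $c_o$ that depends only on the relative order $o$ of the entries.

*Step 3: the order does not matter.* Let $o'$ arise from $o$ by exchanging an entry of $I$ with the entry of $J$ immediately above it. Fix the other $2m-2$ entries in $B$, leaving room at the position of these two entries for elements
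$$a_1<b_1<\dots<a_R<b_R$$
of $B$. Let $f_i$ be $W_I$ with its free entry set to $a_i$, and let $g_j$ be $W_J$ with its free entry set to $b_j$. These variables have $L^2$ norm at most $1$.

For $i<j$, the difference $\mathbb E f_ig_j-\mathbb E f_jg_i$ is within $2\eta$ of $c_o-c_{o'}$. Also $\sum_{i<j}1/(j-i)\ge R(\log R-1)$. By (F5) and the Cauchy–Schwarz inequality,
$$\pi R\ge\Big|\sum_{i<j}\frac{\mathbb E f_ig_j-\mathbb E f_jg_i}{j-i}\Big|\ge\big(|c_o-c_{o'}|-2\eta\big)R(\log R-1).$$
Hence $|c_o-c_{o'}|\le3\eta$.

At most $m^2$ such exchanges move all of $I$ below all of $J$. With Step 1, this gives $|c(I,J)|\le3\eta(m^2+1)$ whenever the entries are distinct and lie in $B$.

The fraction of pairs in $B^m\times B^m$ with a repeated entry is at most $2m^2/r\le\eta$. Therefore the average $\bar W=r^{-m}\sum_{I\in B^m}W_I$ satisfies
$$\mathbb E\bar W^2\le\eta(3m^2+4).\tag{2}$$

*Step 4: contradiction.* The walk is non-backtracking with probability at least $1-N/N^2\ge1/2$. In that case it defines some $h\in\mathcal H$. If $D$ is uniform on $\{v_t:t\in B\}$, then $\bar W=1-2e_D(\varphi,h)$.

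Given such a walk, $\bar W\ge1/5$ with probability at least $p$. Thus $\mathbb E\bar W^2\ge p/50$, which contradicts (2) for small $\eta$. $\square$

**Proof of Theorem 4.3.** Lemma B.7 bounds the VC dimension. By Lemmas B.8 and B.9, every basic protocol has error greater than $1/10$ on some pair $(D,h)$.

We turn the given protocol into a basic one in two ways. Privacy is preserved in both, because changing one example changes one record, and the server only randomizes each example separately and discards labels it does not need.

(a) Let $t=1/(n+1)$. The server replaces each training example by $(\bot,-1)$ with probability $1-t$. The new client replaces each unlabeled instance by $\bot$ with the same probability. It uses $n$ copies of $(\bot,-1)$ as its labeled set and leaves the query unchanged. Let $(D,h)$ be hard for this basic protocol.

Now run the original protocol on $tD+(1-t)\delta_\bot$, labeled by $h$. Consider the event that the query comes from the first component and all $n$ local labeled examples come from the second. It has probability $t(1-t)^n\ge1/(e(n+1))$. Conditional on it, the run has the same law as the basic protocol. So the error is at least
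$$\frac1{10e(n+1)}\ge\frac1{30(n+1)}.$$

(b) Let $\gamma=1/(30\sqrt n)$. The server flips each training label with probability $1/2-\gamma$. The new client forms its labeled set from $n$ further unlabeled instances with uniformly random labels. Let $(D,h)$ be hard for this basic protocol.

Now run the original protocol with $x\sim D$ and $y=h(x)$ with probability $1/2+\gamma$. The two runs differ only in the $n$ local labels. The Kullback–Leibler divergence is at most $4\gamma^2$ per label. By Pinsker's inequality, the total variation distance between the runs is at most $\gamma\sqrt{2n}<1/20$.

The original protocol therefore disagrees with $h(x)$ with probability at least $1/20$. Since $h$ is the Bayes classifier, the excess error is at least $2\gamma/20=1/(300\sqrt n)$. $\square$
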